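# Persistent saddle points of a class of augmented Lagrangian functions in non-convex problems with several global solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the augmented Lagrangians of Liu and Yang, a global saddle point may be shared by several global solutions. We ask when such saddle points continue to exist after every small quadratic perturbation of the objective. We assume C² data, quadratic growth at infinity, and solutions that are interior to the ground set, with independent active gradients and non-zero objective gradient. Each solution must also satisfy a second-order or a transversality condition. Under these assumptions, saddle points persist if and only if a single constraint is active and, along its zero set near the solutions, the data agree to first order with a generalized trust-region problem, apart from one explicitly described family with collinear solutions. We then determine the C² constraint systems on Rⁿ with independent active gradients that admit a saddle point for every strictly convex quadratic objective.

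**Keywords:** non-convex optimization; augmented Lagrangian functions; saddle point; perturbation; S-lemma

**AMS Subject Classifications:** 90C26; 90C31; 90C46

## 1. Introduction

This article concerns the problem

$$(P)\qquad \min\{f(x):x\in X_0\},\qquad X_0=\{x\in X\mid g_i(x)\le0,\ i=1,\dots,m\}\neq\emptyset,$$

where $f,g_i:R^n\to R$ are of class $C^2$ and $X$ is closed. Liu and Yang [7] associate with it the augmented Lagrangians

$$L(x,\lambda,c)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,c),$$

with $P$ subject to conditions recalled in Section 2. For a given $c>0$, a pair $(x^*,\lambda^*)\in X\times R^m_+$ is a global saddle point if

$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\qquad\forall x\in X,\ \lambda\ge0. \tag{1.1}$$

Existence theorems for problems with a unique solution were given by Rockafellar [11] and by Sun, Li and McKinnon [12]. Wang and Li [13] and Liu and Yang [7] removed uniqueness. In its place, Theorem 3.3 of [7] requires one multiplier that yields a local saddle point at every global solution. Dolgopolik [4,6] showed, in a much more general setting, that this requirement is also necessary. He also analysed a problem with two solutions for which it fails [5].

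These results treat one fixed problem and take the common multiplier as a hypothesis. They do not say whether distinct solutions can share a multiplier for a structural reason, rather than by coincidence. The distinction matters when the objective varies, since a tie must occur wherever the global solution jumps. We therefore ask: *if (P) has several global solutions, when does a saddle point exist after every small quadratic perturbation of $f$?*

One structural reason is known. For a quadratic objective and one strictly feasible quadratic constraint, the S-lemma [10] supplies a common multiplier. This covers the 'hard case' of the trust-region problem [8], in which there may be several solutions.

We show that this is essentially the only reason. Our assumptions are quadratic growth at infinity, solutions interior to $X$, independent active gradients, a non-zero objective gradient, and either quadratic growth or transversality at each solution. Persistence then forces the constraint and the objective to be quadratic to first order along the boundary near the solutions. The solution set is a pair of points, an ellipsoidal sphere, or an even number of collinear points. In the last case the quadratic structure holds pair by pair. We also prove the converse.

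As an application, we characterize the systems on $R^n$ with independent active gradients that have saddle points for all strictly convex quadratic objectives. An arbitrarily small open set of Hessians already decides the matter. Exactness for all objectives has been studied for semidefinite relaxations, for instance in [1,14]. There the constraints or hollows in question are assumed to be quadratic, whereas here this is a conclusion.

Section 2 relates saddle points to common multipliers. Section 3 contains the characterization of persistence, and Section 4 the application.

## 2. Augmented Lagrangian and common multipliers

We write $f^*$ for the optimal value and $G^*$ for the set of solutions, which always means global solutions. Let $I(x)=\{i\mid g_i(x)=0\}$. LICQ at $x$ means that the vectors $\nabla g_i(x)$, $i\in I(x)$, are linearly independent. A *multiplier* at $x$ is a vector $\lambda\ge0$, supported in $I(x)$, with $\nabla f(x)+\sum\lambda_i\nabla g_i(x)=0$. It is *common* if it is a multiplier at every solution.

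A *quadratic* is a polynomial of degree at most two, and it is *small* if its coefficients are. Problem $(P_q)$ is (P) with objective $f+q$.

The conditions on $P(s,t,c)$, where $t\ge0$ and $c>0$, are as follows.

- (A1) As $c\to+\infty$, $P(s,t,c)$ tends to $+\infty$ if $s>0$ and to $0$ if $s\le0$.
- (A2) $P$ is non-decreasing in $s$ and in $c$, $P(s,0,c)\ge0$ and $P(0,t,c)=0$.
- (A3) If $s>0$, then $P(s,t,c)\to+\infty$ as $t\to+\infty$.
- (A4) $P'_s(0,t,c)=t$.
- (A5) If $t>0$, then $P(\cdot,t,c)$ is $C^2$ near $0$ and $P''_{ss}(0,t,c)\to+\infty$ as $c\to+\infty$.
- (A6) $\liminf_{c\to+\infty}\inf_{x\in X}P(g_i(x),t,c)\ge0$ for all $i$ and $t$.

Conditions (A1)–(A5) come from [7]. They imply (A6) if the $g_i$ are bounded below on $X$, as assumed there. Rockafellar's function $P=(\max\{0,cs+t\}^2-t^2)/(2c)$ satisfies all six conditions for arbitrary $g_i$.

**Assumption 1** There are $\gamma_0>0$ and $\beta$ with $f(x)\ge\gamma_0\|x\|^2-\beta$ on $X$, and $G^*\subset\operatorname{int}X$.

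This assumption is in force throughout. Its first part is automatic if $X$ is bounded. It implies that $G^*$ is non-empty and compact, and that for every open $V\supset G^*$ there is $\eta>0$ with

$$f(z)-f^*\ge\eta(1+\|z\|^2)\qquad\forall z\in X_0\setminus V. \tag{2.1}$$

Thus, for small quadratics $q$, the solutions of $(P_q)$ lie in $V$ and $(P_q)$ satisfies Assumption 1.

We use two classical results.

- *Finsler's lemma* [3, Lemma 1.25]. If $K\succeq0$ and the symmetric matrix $H$ is positive definite on $\ker K$, then $H+\kappa K\succ0$ for large $\kappa$.
- *The S-lemma* [10]. If $F,Q$ are quadratics, $Q$ takes a negative value and $F\ge v$ on $\{Q\le0\}$, then $F+\mu Q\ge v$ on $R^n$ for some $\mu\ge0$.

The next two lemmas are versions of results in [4] and [7], and the third is standard.

**LEMMA 2.1** *If $P$ satisfies* (A2)–(A4) *and* (1.1) *holds, then $\lambda^*$ is a common multiplier.*

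*Proof* Let $z\in G^*$. By (A2), $L(z,\lambda^*,c)\le f^*$. Hence $L(x^*,\lambda,c)\le f^*$ for all $\lambda\ge0$, and $x^*$ is feasible by (A2) and (A3). It follows that $L(x,\lambda^*,c)\ge L(x^*,0,c)\ge f^*$ on $X$. So $z$ minimizes $L(\cdot,\lambda^*,c)$, and $P(g_i(z),\lambda_i^*,c)=0$ for all $i$.

If $g_i(z)<0$, then (A2) and (A4) force $\lambda_i^*=0$, and the $i$th term of $L$ vanishes near $z$. Differentiating the remaining terms at $z$ by (A4) gives the assertion. ∎

**LEMMA 2.2** *Let $P$ satisfy* (A1)–(A6). *Let $\lambda^*\ge0$ and $J=\{i\mid\lambda_i^*>0\}$. Suppose that $g_i=0$ on $G^*$ for $i\in J$ and that, for some $\kappa\ge0$,*

$$f+\sum_{i\in J}(\lambda_i^*g_i+\kappa g_i^2)\ge f^*\quad\text{near }G^*. \tag{2.2}$$

*Then* (1.1) *holds for all $x^*\in G^*$ and all large $c$.*

*Proof* By (A2), (A4) and (A5), there are $c_0,\delta>0$ such that $P(s,\lambda_i^*,c)\ge\lambda_i^*s+\kappa s^2$ for $i\in J$, $|s|\le\delta$ and $c\ge c_0$. So $L(\cdot,\lambda^*,c)\ge f^*$ on a fixed open set $V\supset G^*$ for $c\ge c_0$.

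Suppose that $L(z_k,\lambda^*,c_k)<f^*$ with $z_k\in X\setminus V$ and $c_k\to+\infty$. By (A6), $\limsup f(z_k)\le f^*$, so the sequence has a cluster point $z\notin V$ with $f(z)\le f^*$. By (A1), (A2) and (A6), $z$ is feasible. This contradicts $G^*\subset V$.

Hence $L(\cdot,\lambda^*,c)\ge f^*$ on $X$ for large $c$. Finally, $L(x^*,\lambda,c)\le f^*$ for all $\lambda\ge0$ by (A2). ∎

**LEMMA 2.3** *Let $g$ be the only active constraint at $\bar x\in G^*$, with $\nabla g(\bar x)\ne0$ and multiplier $\bar\mu>0$. Suppose that $f(z)\ge f^*+\gamma\|z-\bar x\|^2$ on $\{g=0\}$ near $\bar x$, where $\gamma>0$. Then there are $\kappa>0$ and a ball $B$ about $\bar x$ with the following property. If $q$ is a small quadratic, $\mu$ is close to $\bar\mu$, and $x\in B$ satisfies $g(x)=0$ and $\nabla(f+q+\mu g)(x)=0$, then $x$ is the unique minimizer of $f+q+\mu g+\kappa g^2$ on $B$, and of $f+q$ on $B\cap X_0$.*

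*Proof* The matrix $\nabla^2(f+\bar\mu g)(\bar x)$ is positive definite on $\nabla g(\bar x)^\perp$. By Finsler's lemma and continuity, we can choose $\kappa$ and $B\subset X$ so that $f+q+\mu g+\kappa g^2$ is strictly convex on $B$ for all such $q$ and $\mu$. Shrink $B$ so that the other constraints are inactive and $\mu+\kappa g>0$ on it. This convex function is stationary at $x$. It is at most $f+q$ on $B\cap X_0$, with equality at $x$. ∎

## 3. Persistence of saddle points

We say that $f$ has *quadratic growth* at $x\in G^*$ if $f(z)\ge f^*+\gamma\|z-x\|^2$ for some $\gamma>0$ and all $z\in X_0$ near $x$. The lemmas of this section are stated under two further assumptions.

**Assumption 2** $G^*$ has at least two points. At each of them LICQ holds and $\nabla f\neq0$.

**Assumption 3** At each $x\in G^*$, either $f$ has quadratic growth, or $\nabla f(x)^T(y-x)\ne0$ for all $y\in G^*\setminus\{x\}$.

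The first alternative follows from the second-order sufficient conditions used in [7]. The second holds whenever $f$ is strictly convex or strictly concave, and it allows a continuum of solutions.

Write $\phi\simeq\Phi$ on a set if the two functions have the same values and gradients there. Suppose that $\phi\simeq\Phi$ on $\{g=0\}$ near a point of this set where $\nabla g\ne0$, all functions being $C^2$. Taylor's formula gives

$$|\phi-\Phi|\le Cg^2\quad\text{near that point}. \tag{3.1}$$

In particular, if $g\simeq Q$ there, then $g$ and $Q$ have the same sign near the point.

**Definition 3.1** A set $Z\subset G^*$ has a *quadratic model* $(F,Q)$ if there is an index $j$ with $I(z)=\{j\}$ for all $z\in Z$, and $F,Q$ are quadratics such that $f\simeq F$ and $g_j\simeq Q$ on a neighbourhood of $Z$ in $\{g_j=0\}$. We then write $g=g_j$ and $M=\{g=0\}$.

Our main tool is the error of the trapezoidal rule,

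$$T\phi(x,y)=(\nabla\phi(x)+\nabla\phi(y))^T(y-x)-2(\phi(y)-\phi(x)).$$

It vanishes identically if $\phi$ is a quadratic.

**LEMMA 3.1** (i) *Let $e=y-x\ne0$ and $(u+w)^Te=2(b-a)$. There is a quadratic $q$, depending continuously on these data and equal to zero when $a,b,u,w$ are zero, such that*
$$q(x)=a,\quad q(y)=b,\quad\nabla q(x)=u,\quad\nabla q(y)=w.$$

(ii) *Let $M_1\ni\bar x$ and $M_2\ni\bar y$ be $C^1$ hypersurfaces, with $\bar y-\bar x$ tangent to neither at these points. If $\phi\in C^2$ and $T\phi=0$ on $M_1\times M_2$, then there is one quadratic $\Phi$ with $\phi\simeq\Phi$ both on $M_1$ near $\bar x$ and on $M_2$ near $\bar y$.*

*Proof* (i) Put $r=w-u$ and $q(z)=a+u^T(z-x)+\frac12(z-x)^TH(z-x)$, where

$$H=\frac{re^T+er^T}{\|e\|^2}-\frac{r^Te}{\|e\|^4}ee^T.$$

Since $He=r$, all requirements hold.

(ii) Let $\ell$ be an affine function whose zero set is the tangent hyperplane of $M_2$ at $\bar y$. Then $\ell(\bar x)\ne0$. Let $\Phi$ be the second-order Taylor polynomial of $\phi$ at $\bar y$, plus the multiple of $\ell^2$ that makes $\Phi(\bar x)=\phi(\bar x)$. The remainder $r=\phi-\Phi$ satisfies $Tr=0$ on $M_1\times M_2$ and

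$$r(\bar x)=r(\bar y)=0,\qquad\nabla r(\bar y)=0,\qquad\nabla^2r(\bar y)w=0\ \text{ for } w\text{ tangent to }M_2\text{ at }\bar y. \tag{3.2}$$

Fix $x\in M_1$ near $\bar x$. Differentiating $Tr(x,\cdot)=0$ at $\bar y$ along such a $w$ gives $\nabla r(x)^Tw=0$. Thus $\nabla r(x)$ is parallel to $\nabla\ell$. The equation $Tr(x,\bar y)=0$ reads $\nabla r(x)^T(x-\bar y)=2r(x)$. Therefore

$$\nabla r(x)=2r(x)\nabla\ell/\ell(x). \tag{3.3}$$

So the gradient of $r/\ell^2$ vanishes on $M_1$ near $\bar x$. As $r(\bar x)=0$, we get $r=0$ there, and then $\nabla r=0$ there by (3.3).

In particular, (3.2) also holds with the two hypersurfaces interchanged. The same argument gives $r\simeq0$ on $M_2$ near $\bar y$. ∎

If $\phi$ vanishes on the hypersurfaces, $T\phi=0$ is the Joachimsthal identity of billiard theory. Arnold and Tabachnikov [2] proved that it characterizes conics and ellipsoids among smooth strictly convex curves and closed hypersurfaces. Comparison with an osculating quadric also appears in [2], where it is credited to Berger and Glutsyuk. Part (ii) needs neither convexity nor the vanishing of $\phi$, so it applies to the objective as well.

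Consider the property

**(M)** For every sufficiently small quadratic $q$, problem $(P_q)$ has a common multiplier.

It is retained when a small quadratic is added to $f$. We shall use two kinds of perturbation.

**(O1)** Let $\rho$ be the squared distance to a line that has direction $e$ and meets $G^*$, and let $\varepsilon>0$. The solutions for $f+\varepsilon\rho$ are the points of $G^*$ on the line. At such a point $x$, the new objective has quadratic growth if $f$ does, or if $\nabla f(x)^Te\ne0$. In the latter case, note that $f-f^*\ge(f-f^*)^2$ on $X_0$ near $x$, and that $(f-f^*)^2+\varepsilon\rho$ has a non-degenerate minimum at $x$.

**(O2)** Let $f$ have quadratic growth at $x$, with constant $\gamma$ on a closed ball $B$. Let $h\in C^2$ vanish at $x$, with $\nabla h(x)$ equal either to a real multiple of $\nabla f(x)$ or to $-\nabla g_i(x)$ for some $i\in I(x)$. Then $h\ge\theta(f-f^*)-C\|z-x\|^2$ on $B\cap X_0$ for some $\theta$ and $C$. Hence, for small $s>0$,
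$$f+sh\ge f^*+\tfrac\gamma2\|z-x\|^2\quad\text{on }B\cap X_0.$$

By (O1) and Assumption 3, each line contains only finitely many solutions. Call two distinct solutions *neighbours* if the other solutions on their line lie all between them or all outside their segment.

**LEMMA 3.2** *If* (M) *holds, then $\nabla f(x)^T(y-x)\ne0$ for all distinct $x,y\in G^*$.*

*Proof* Suppose that $\nabla f(x)^T(y-x)=0$. Replacing $y$ by another solution on the same line, we may assume that $x$ and $y$ are neighbours. By (O1), we may also assume that all solutions lie on this line, with quadratic growth on disjoint closed balls $B_w$, $w\in G^*$. Let $\lambda^*\ne0$ be the common multiplier.

Put $\tau(z)=(y-x)^T(z-x)/\|y-x\|^2$. Choose the sign of $\omega=\pm\tau(1-\tau)$ so that $\omega>0$ at the other solutions. The quadratic

$$q(z)=(1-\tau(z))\nabla f(x)^T(z-x)$$

vanishes on the line, with $\nabla q(x)=\nabla f(x)$ and $\nabla q(y)=0$. For small $s>0$ and $|\theta|\le s^2$, consider the objective

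$$h=f-f^*+sq+s^{3/2}\omega+\theta\tau.$$

By (O2), $h(z)\ge\frac\gamma2\|z-x\|^2-Cs^{3/2}\|z-x\|$ on $B_x\cap X_0$, while $h(x)=0$. So the minimum of $h$ on this set is non-positive and $O(s^3)$, and its minimizers are within $O(s^{3/2})$ of $x$. Likewise the minimum on $B_y\cap X_0$ is $\theta+O(s^3)$, with minimizers within $O(s^{3/2})$ of $y$.

On any other $B_w\cap X_0$ we have $h\ge s^{3/2}\omega(w)-O(s^2)>0$. On the rest of $X_0$, $h>0$ by (2.1).

The difference of the first two minima is continuous in $\theta$ and changes sign on $[-s^2,s^2]$. For some $\theta$, therefore, $h$ has solutions $x'=x+O(s^{3/2})$ and $y'=y+O(s^{3/2})$. By LICQ, their multipliers are

$$(1+s)\lambda^*+O(s^{3/2})\qquad\text{and}\qquad\lambda^*+O(s^{3/2}).$$

These differ for small $s$, contradicting (M). ∎

**LEMMA 3.3** *If* (M) *holds, then every pair of neighbours $\bar x,\bar y$ has a quadratic model.*

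*Proof* The conclusion is unaffected by adding a quadratic to $f$. Put $e=\bar y-\bar x$. By Lemma 3.2, both $\nabla f(\bar x)^Te$ and $\nabla f(\bar y)^Te$ are non-zero.

*Step 1: isolating the pair.* First apply (O1) to the line through the pair. For $\sigma=\pm1$, Lemma 3.1(i) gives a quadratic $q_0$ vanishing at both points, with

$$\nabla q_0(\bar x)=\frac{\sigma\nabla f(\bar x)}{\nabla f(\bar x)^Te},\qquad\nabla q_0(\bar y)=-\frac{\sigma\nabla f(\bar y)}{\nabla f(\bar y)^Te}.$$

Since $q_0(\bar x+\tau e)=\sigma\tau(1-\tau)$, we can choose $\sigma$ so that $q_0>0$ at the other solutions. Add $sq_0$ to $f$, with $s>0$ small. By (O2) and (2.1), we now have $G^*=\{\bar x,\bar y\}$, with quadratic growth at both points. The gradients of $f$ there have only been multiplied by positive numbers. Let $\lambda^*\neq0$ be the common multiplier of this problem.

*Step 2: one active constraint.* Let $i\in I(\bar x)$ and $\theta=\nabla g_i(\bar x)^Te/\nabla f(\bar y)^Te$. There is a quadratic $q$ vanishing at both points, with $\nabla q(\bar x)=-\nabla g_i(\bar x)$ and $\nabla q(\bar y)=\theta\nabla f(\bar y)$. By (O2) and (2.1), both points solve $(P_{sq})$ for small $s>0$. Their unique multipliers are $\lambda^*+su_i$ and $(1+s\theta)\lambda^*$, where $u_i$ is the $i$th unit vector.

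By (M), $u_i=\theta\lambda^*$, so the support of $\lambda^*$ is $\{i\}$. The same argument applies at $\bar y$. Thus a single constraint $g$ is active at the two points, with multiplier $\bar\mu>0$.

*Step 3: moving the pair.* Let $x,y\in\{g=0\}$ be near $\bar x,\bar y$, and let $\mu$ be near $\bar\mu$. As $\nabla g(\bar y)^Te\ne0$, the equation

$$Tf(x,y)+(\mu\nabla g(x)+\nu\nabla g(y))^T(y-x)=0 \tag{3.4}$$

defines $\nu$ continuously, with $\nu=\bar\mu$ at $(\bar x,\bar y,\bar\mu)$. Equation (3.4) is exactly the condition of Lemma 3.1(i) for the data

$$q(x)=f^*-f(x),\qquad\nabla q(x)=-\nabla f(x)-\mu\nabla g(x),$$
$$q(y)=f^*-f(y),\qquad\nabla q(y)=-\nabla f(y)-\nu\nabla g(y).$$

The resulting $q$ tends to zero as $(x,y,\mu)\to(\bar x,\bar y,\bar\mu)$. By Lemma 2.3 and (2.1), both $x$ and $y$ solve $(P_q)$. Their multipliers are $\mu$ and $\nu$, so $\nu=\mu$ by (M).

Now (3.4) reads $Tf(x,y)+\mu\,Tg(x,y)=0$ for all $\mu$ in an interval. Hence $Tf(x,y)=Tg(x,y)=0$. Lemma 3.1(ii), applied to $f$ and to $g$, gives the model. ∎

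**LEMMA 3.4** *Let two distinct solutions $x,y$ have a quadratic model $(F,Q)$, and let $e=y-x$. Then $\nabla g(x)^Te=-\nabla g(y)^Te\ne0$, both points have the same multiplier $\mu>0$, and*

$$R(z):=F(z)+\mu Q(z)-f^*=\tfrac12(z-x)^TK(z-x),\qquad K\succeq0,\quad Ke=0.$$

*If $x$ is isolated in $G^*$, then $\ker K$ is spanned by $e$ and Lemma 2.3 applies at $x$.*

*Proof* The identity $TQ(x,y)=0$ gives $\nabla g(x)^Te=-\nabla g(y)^Te$. If this number were zero, then $Q=0$ and $F=f^*$ on the whole line. The points of the line near $x$ would be solutions, contrary to Assumption 3. The identity $TF(x,y)=0$ now shows that the two multipliers are equal.

Thus $R$ and its gradient vanish at $x$ and $y$, which gives the displayed form with $Ke=0$. The function $R$ is constant in the direction $e$, which is transversal to $M$ at $x$. Also $R=f-f^*\ge0$ on $M$ near $x$. Hence $K\succeq0$.

If $x$ is isolated, the same argument shows that $R>0$ near $x$ off the line. So $\ker K$ is spanned by $e$, and $f-f^*=R$ grows quadratically on $M$ near $x$. ∎

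**THEOREM 3.1** *Suppose that Assumptions* 1–3 *hold and that $P$ satisfies* (A1)–(A6). *The following are equivalent.*

(a) *For every sufficiently small quadratic $q$, the augmented Lagrangian of $(P_q)$ has a global saddle point for some $c>0$.*

(b) *Property* (M) *holds.*

(c) *One of the following holds:*

- (c1) *$G^*$ has a quadratic model;*
- (c2) *$G^*$ consists of an even number $N\ge4$ of points $x_1,\dots,x_N$, in this order on a line, and each of the pairs $\{x_1,x_2\},\dots,\{x_{N-1},x_N\},\{x_N,x_1\}$ has a quadratic model.*

*In case* (c1), *$G^*$ is a pair of points or the relative boundary of an ellipsoid in an affine subspace of dimension at least two.*

*Proof* Lemma 2.1 gives (a)⇒(b).

(b)⇒(c). By Lemma 3.3, every pair of neighbours has a model. Suppose first that $G^*$ lies on a line with direction $e$. It is then finite. By Lemma 3.4, the signs of $\nabla g(x_k)^Te$ alternate cyclically, so the number of solutions is even. This gives (c1) or (c2).

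Now suppose that $G^*$ does not lie on a line. Each $x\in G^*$ then has neighbours $y,z$ on two different lines. Let $K,K'$ be the matrices of Lemma 3.4 for $\{x,y\}$ and $\{x,z\}$. Both associated quadratics agree to first order with $f+\mu g-f^*$ on $M$ near $x$. Hence $Kw=K'w$ for every $w$ tangent to $M$ at $x$. Choose such a vector of the form $w=\alpha(y-x)+\beta(z-x)\neq0$. Then

$$w^TKw=\alpha(y-x)^TKw+\beta(z-x)^TK'w=0.$$

If $M$ coincided with a hyperplane near $x$, the points $x+\tau w$ would be solutions for small $\tau$, contrary to Lemma 3.2. So no neighbourhood of $x$ in $M$ lies in a hyperplane.

The critical set of a quadratic is an affine subspace. Consequently, two quadratics that agree to first order on $M$ near $x$ are equal. Any two solutions are joined by a finite chain of neighbours along their line. Therefore all the models coincide, and (c1) holds.

(c)⇒(a). We treat the two cases separately.

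*Case 1:* (c1) *holds.* By Lemma 3.4, all solutions have the same multiplier $\mu$, and $R=F+\mu Q-f^*$ is non-negative, with Hessian $K$. The set $E=\{R=0\}$ is an affine subspace. The set $G^*$ is a compact, relatively open subset of $Z=E\cap\{Q=0\}$. By Lemma 3.4, the gradient of $Q|_E$ does not vanish on $G^*$.

We claim that $H=\nabla^2Q$ is definite on $\ker K$. If $\dim E=1$, this follows from $e^THe=-2\nabla g(x)^Te\ne0$. Otherwise, suppose that $w^THw=0$ with $0\ne w\in\ker K$. Maximize over $G^*$ a linear function that vanishes at $w$ and is non-constant on $E$. At a maximizer $z$, the Lagrange multiplier rule in $E$ gives $\nabla Q(z)^Tw=0$. Hence $z+\tau w\in Z$ for all $\tau$, and these points are solutions for small $\tau$. This contradicts Lemma 3.4 and proves the claim.

Thus $Z$ is a pair of points or a connected ellipsoidal sphere, and so $G^*=Z$.

By Finsler's lemma, $R+\varepsilon Q$ is strongly convex for some $\varepsilon\in[-\mu,\mu]$. On $\{Q\le0\}$,

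$$F-f^*=R+\mu|Q|\ge R+\varepsilon Q.$$

So $F$ grows quadratically at infinity on this set, and its minimizers there form $G^*$.

For small $q$, the minimizers of $F+q$ on $\{Q\le0\}$ and those of $f+q$ on $X_0$ are near $G^*$. The objective gradients there are non-zero, so all these minimizers lie on $M$. The two problems therefore have the same solutions and the same value $v$. The S-lemma gives $F+q+\mu'Q\ge v$, and $\mu'>0$ because the gradients are non-zero. By (3.1), $f+q+\mu'g+\kappa g^2\ge v$ near the solutions for some $\kappa$. Lemma 2.2 gives a saddle point.

*Case 2:* (c2) *holds.* Lemma 2.3 applies at every $x_k$. So, for small $q$, problem $(P_q)$ has at most one solution near each $x_k$, and it lies on $M$. By Lemmas 2.2 and 2.3, it suffices to show that any two solutions $x',y'$ have equal multipliers. If they are near one of the listed pairs, this follows from $T(F+q)(x',y')=TQ(x',y')=0$ and $\nabla g(x')^T(y'-x')\neq0$.

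Suppose that they are not. The quadratics $R$ of two successive pairs are constant in the direction of the line and agree on a piece of $M$ transversal to it. They are therefore all equal, and $f=f^*+R$ on $M$ near $G^*$.

The line through $x',y'$ meets $M$ in feasible points $z_k$ near $x_k$, in the same order. Let $v$ be the value of $(P_q)$. On this line, the quadratic $f^*+R+q-v$ vanishes at $x'$ and $y'$ and is non-negative at every $z_k$. Some $z_k$ lies strictly between $x'$ and $y'$, and another lies outside their segment. So the quadratic vanishes on the whole line. Every $z_k$ is then a solution, and their multipliers agree pair by pair. ∎

**COROLLARY 3.1** *Let Assumptions* 1–3 *hold.*

(i) *Suppose that two constraints are active at some solution, or that $G^*$ is finite and is either of odd size or not collinear. Then there are arbitrarily small quadratics $q$ such that $(P_q)$ has no global saddle point, for any $c$ and any $P$ satisfying* (A2)–(A4).

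(ii) *If $X$ is bounded, there are always arbitrarily small polynomials of degree at most three with this effect.*

*Proof* In (i), property (M) fails by Theorem 3.1, applied with Rockafellar's $P$. Now use Lemma 2.1.

In (ii), we may assume (M). Isolate a pair $\bar x,\bar y$ as in Step 1 of Lemma 3.3. Then add $s(1-\tau(z))^2\nabla f(\bar x)^T(z-\bar x)$, where $\tau$ is affine with $\tau(\bar x)=0$ and $\tau(\bar y)=1$. By (O2) and (2.1), both points remain solutions for small $s>0$. Their multipliers are $(1+s)\lambda^*$ and $\lambda^*$, which differ. ∎

We make no claim when Assumption 3 fails or when $\nabla f$ vanishes at a solution.

**Example 3.1** In Example 3.1 of [7], $f=e^{x_2^2-x_1^2}$, $g_1=x_1^2-1$ and $g_2=e^{-x_2}-1$. Both constraints are active at the solutions $(\pm1,0)$. Add $\varepsilon x_2(1+x_1)$, with $\varepsilon>0$. This term is non-negative on the feasible set, so the solutions are unchanged. The multipliers of $g_2$ become $2\varepsilon$ and $0$. The proof of Lemma 2.1 uses no growth condition, so no global saddle point remains, even with $X=R^2$.

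**Example 3.2** Let $g=\sin x$ and $f=-\sin x$. For $X=[-1,3\pi+1]$, the four solutions satisfy (c2) by Lemma 3.1(i), and saddle points persist. For $X=[-1,2\pi+1]$ there are three solutions. A saddle point exists by Lemma 2.2, but it does not persist.

**Example 3.3** LICQ cannot be weakened to the Mangasarian–Fromovitz condition. Take $X=[-2,2]$, $g_{1,2}=(x^2-1)e^{\pm x}$ and $f=(1-x^2)(3+x)$. Both constraints are active at the solutions $\pm1$. The two stationarity equations

$$e\lambda_1+e^{-1}\lambda_2=4,\qquad e^{-1}\lambda_1+e\lambda_2=2$$

have a positive solution, and this remains true after a small perturbation. The perturbed solutions lie in $\{\pm1\}$, and (2.2) holds for large $\kappa$. So saddle points persist although (c) fails.

## 4. Existence of saddle points for all strictly convex quadratic objectives

We now fix the constraints and let the objective vary. The local models of Section 3 then join up along whole boundaries.

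**THEOREM 4.1** *Let $X=R^n$, let LICQ hold on $X_0$, and let $P$ satisfy* (A1)–(A6). *Let $\mathcal A$ be a non-empty open set of positive definite symmetric matrices. The following are equivalent.*

(a) *For every quadratic objective with Hessian in $\mathcal A$, there is a global saddle point for some $c$.*

(b) *For every strictly convex quadratic objective, there is a global saddle point for all large $c$.*

(c) *Every connected component $U$ of $R^n\setminus X_0$ is of one of two types:*

- (I) *$R^n\setminus U$ is convex;*
- (II) *$U$ is a component of $\{Q>0\}$ for a quadratic $Q$, and $g_j\simeq Q$ on $\partial U$ for some $j$.*

*Proof* Clearly (b) implies (a).

(a)⇒(c). By Lemma 2.1, every quadratic objective with Hessian in $\mathcal A$ has a common multiplier. This is all we use, so by scaling we may take $\mathcal A$ to be a cone.

Suppose that such an objective has several solutions. Strict convexity gives Assumptions 1–3 and excludes three collinear solutions. Property (M) holds because $\mathcal A$ is open. By Theorem 3.1, its solution set has a quadratic model.

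Let $U$ be a component that is not of type (I). By the Bunt–Motzkin theorem [9], for any closed non-convex set in a Euclidean space, some point has two nearest points in the set. Apply this to $R^n\setminus U$, with the norm defined by a matrix of $\mathcal A$. We obtain a quadratic $f$ with Hessian in $\mathcal A$ and two solutions $x,y$ whose midpoint $p_0$ lies in $U$. By (O1), we may assume that there are no other solutions.

Let $(f,Q)$ be a model of $\{x,y\}$, with index $j$. Rescale $f$ and add a constant so that $\mu=1$ and $f^*=0$. By Lemma 3.4, $f=f_{p_0}$, where

$$f_p(z)=\tfrac12(z-p)^TK(z-p)-Q(z),$$

$K\succeq0$, and $\ker K$ is spanned by $y-x$. All the $f_p$ have the same Hessian $A\in\mathcal A$.

Choose $e\in\ker K$ with $e^TAe=2$. The hyperplane $\Pi=\{p\mid\nabla Q(p)^Te=0\}$ is transversal to $e$ and contains $p_0$, and

$$Q(p+te)=Q(p)-t^2\qquad(p\in\Pi). \tag{4.1}$$

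Let $D$ be the component of $\Pi\cap\{Q>0\}$ containing $p_0$. For $p\in D$, the function $f_p$ is non-negative on $\{Q\le0\}$. Its only zeros there are $z_\pm(p)=p\pm\sqrt{Q(p)}\,e$.

Let $D'$ consist of those $p\in D$ for which the solution set of $f_p$ on $X_0$ is $\{z_+(p),z_-(p)\}$ and has the model $(f_p,Q)$ with index $j$. Then $p_0\in D'$. The set $D'$ is open in $D$ by (2.1), because $X_0$ coincides with $\{Q\le0\}$ near $z_\pm(p)$ when $p\in D'$.

To see that $D'$ is closed in $D$, let $p_k\in D'$ tend to $p\in D$. The points $z_\pm(p)$ are then distinct solutions for $f_p$. So its solution set has a model, necessarily with index $j$. Let $Q'$ be its constraint quadratic.

For large $k$, we have $Q'-Q\simeq0$ on $M$ near both points $z_\pm(p_k)$. The critical set of $Q'-Q$ is affine. It contains the tangent hyperplane of $M$ at $z_+(p_k)$ and the point $z_-(p_k)$, which is off that hyperplane. Hence $Q'=Q$. Every solution for $f_p$ thus satisfies $Q=f_p=0$ and equals one of $z_\pm(p)$. So $p\in D'$, and we conclude that $D'=D$.

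By (4.1), the set

$$W=\{p+te\mid p\in D,\ t^2<Q(p)\}$$

is a component of $\{Q>0\}$. At a point $p+te\in W$ we have $f_p<0$, so $W\cap X_0=\emptyset$. Every point of $\partial W$ is a limit of points $z_\pm(p)$ with $p\in D$. Hence $\partial W\subset X_0$ and $g_j\simeq Q$ on $\partial W$. Thus $W$ is a component of $R^n\setminus X_0$. It contains $p_0$, so $W=U$, and $U$ is of type (II).

(c)⇒(b). If the unconstrained minimizer of $f$ is feasible, apply Lemma 2.2 with $\lambda^*=0$. Otherwise the open ellipsoid $\{f<f^*\}$ lies in one component $U$, and $G^*\subset\partial U$.

*Case 1: $U$ is of type* (I). The solutions minimize $f$ over the convex set $R^n\setminus U$, so there is only one, say $x^*$. By LICQ, the active constraints are part of a coordinate system at $x^*$. The infeasible part of a small coordinate cube is connected, so $X_0$ coincides with $R^n\setminus U$ near $x^*$.

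For each $i\in I(x^*)$, there are feasible points arbitrarily near $x^*$ at which only $g_i$ is active. At these points, convexity gives $\nabla^2g_i\succeq0$ on $\nabla g_i^\perp$. By continuity the same holds at $x^*$. Let $\lambda^*$ be the multiplier at $x^*$ and $J$ its support. Then $\nabla^2(f+\sum\lambda_i^*g_i)(x^*)$ is positive definite on $\bigcap_{i\in J}\nabla g_i(x^*)^\perp$. Finsler's lemma gives (2.2).

*Case 2: $U$ is of type* (II). Then $f\ge f^*$ on $\{Q\le0\}$. Since $\nabla Q=\nabla g_j\neq0$ on $\partial U$, the function $Q$ takes negative values. The S-lemma gives $f+\mu Q\ge f^*$, and $\mu>0$ because $f<f^*$ somewhere. Near each solution, $\partial U$ coincides with $\{Q=0\}$. By (3.1), $g_j-Q=O(Q^2)=O(g_j^2)$ there, which gives (2.2).

In both cases Lemma 2.2 completes the proof. ∎

**Example 4.1** Take one constraint in $R^2$. Condition (c) fails for $g=1-x_1^4-x_2^4$, because the hole is not an ellipse. It also fails for $g=e^{x_1}(1-\|x\|^2)$, although the hole is a disc. It holds for $g=\tanh(1-\|x\|^2)$. In this last case augmentation is needed: for $f=\|x\|^2$ the multiplier is $1$, and $f+g<f^*$ inside the disc.

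**Example 4.2** Linear perturbations do not suffice in Theorem 3.1, and a single Hessian does not suffice in Theorem 4.1. Let $U$ be any bounded domain with smooth boundary, and let $d$ be the signed distance to $\partial U$, positive in $U$. Let $g$ be a bounded smooth function that has the sign of $d$ and equals $d$ near $\partial U$. For $f=\frac12\|z-a\|^2$ with $a\in U$, put $r=d(a)$. Since $d$ is 1-Lipschitz,

$$f(z)\ge r\|z-a\|-\tfrac12r^2\ge\tfrac12r^2-r\,d(z).$$

So (2.2) holds with $\lambda^*=r$. For $a\notin U$ it holds with $\lambda^*=0$. A global saddle point therefore exists for every $a$, whatever the shape of $U$ and the number of solutions.
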